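# On the Asymmetric Maximum Quadratic Assignment Problem with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Quadratic Assignment Problem we are given non-negative $n\times n$ matrices $W$ and $D$, and we seek a permutation $\pi$ maximizing $\sum_{i\ne j}w_{ij}d_{\pi(i)\pi(j)}$. Nagarajan and Sviridenko gave an $\tilde O(\sqrt n)$ approximation that also works for asymmetric matrices, and a $\frac{2e}{e-1}\approx 3.16$ approximation for symmetric matrices when one of them satisfies the triangle inequality. We ask what the triangle inequality guarantees when both matrices are asymmetric.

Assuming $\mathrm P\ne\mathrm{NP}$, the best constant approximation ratio is exactly 4. We give a deterministic 4-approximation algorithm, and prove that every smaller constant ratio is NP-hard to achieve, even when $W$ is the adjacency matrix of an acyclic digraph. We also show that the worst-case integrality gap of the Adams–Johnson linear program for this problem is exactly 4.

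*Key words:* approximation algorithms; hardness of approximation; directed metrics; linear programming relaxation

## 1. Introduction

An instance of *Maximum Quadratic Assignment* (Max-QAP) has $n$ facilities and $n$ locations. A non-negative matrix $W=(w_{ij})$ gives the flows between facilities, and a non-negative matrix $D=(d_{pq})$ gives the distances between locations. Both matrices have zero diagonal. We seek a bijection $\pi$ from facilities to locations that maximizes
$$Q(\pi):=\sum_{i\ne j}w_{ij}\,d_{\pi(i)\pi(j)}.$$
We write $\mathsf{Opt}$ for the optimum. An $\alpha$-approximation algorithm runs in polynomial time and finds a solution of value at least $\mathsf{Opt}/\alpha$.

Nagarajan and Sviridenko [12] observed that their guarantee for general Max-QAP is unaffected by asymmetry. Their constant guarantee under the triangle inequality does use symmetry. It rests on the fact that the two ends of a long edge are, on average, far from every third point. For directed distances this is false: we may have $d_{pq}=1$ and $d_{pz}=d_{qz}=0$. Does a constant guarantee survive, and if so, what does asymmetry cost?

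We therefore study *Directed Metric Max-QAP*, in which neither matrix need be symmetric and
$$d_{pq}\le d_{pz}+d_{zq}\qquad\text{for all }p,q,z. \tag{1}$$
Imposing (1) on $W$ instead gives the same problem, by inverting $\pi$. If either matrix is symmetric, we can average the other with its transpose and apply [12]. So the question concerns instances in which both are asymmetric.

### 1.1 Our Results

We give a deterministic 4-approximation algorithm for Directed Metric Max-QAP (Theorem 2.1). To our knowledge, the only earlier guarantees were those for unrestricted matrices, which are of order $\sqrt n$ or more. The algorithm solves one linear assignment problem and then moves a random half of the facilities. It is presented in Section 2.

Our main contribution is that this algorithm is optimal. For every $\delta>0$, it is NP-hard to achieve ratio $4-\delta$ (Theorem 3.1). In particular, the 3.16 guarantee of [12] cannot be extended to asymmetric matrices unless $\mathrm P=\mathrm{NP}$. Hardness holds even if $W$ is the adjacency matrix of an acyclic digraph and $D$ satisfies the stronger inequality
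$$d_{pq}\le\max\{d_{pz},d_{zq}\}\qquad\text{for all }p,q,z. \tag{2}$$
The reduction builds $D$ from a partial order. Inequality (2) leaves us free to encode an arbitrary bipartite graph along each covering pair of the order, and we encode a hard embedding problem there. When that problem has no good solution, every assignment is limited by a directed cut of the Hasse diagram. We choose a diagram in which no directed cut has much more than a quarter of the arcs.

If the right side of (1) is multiplied by a fixed rational $\rho\ge1$, the threshold becomes exactly $4\rho$ (Corollary 3.1). The hardness results are proved in Section 3.

Section 4 shows, with no complexity assumption, that the Adams–Johnson relaxation [1] has worst-case integrality gap exactly 4 for Directed Metric Max-QAP (Theorem 4.1).

### 1.2 Related Work

For symmetric matrices with triangle inequality, Arkin, Hassin and Sviridenko [4] gave a 4-approximation. Nagarajan and Sviridenko [12] improved this to $\frac{2e}{e-1}$ and proved the same bound on the integrality gap. Both results assume symmetry.

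For general Max-QAP, Makarychev, Manokaran and Sviridenko [11] improved the ratio of [12] to $O(\sqrt n)$. They also ruled out ratio $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial time algorithms. Their hard instances need not satisfy (1). Section 3.3 adapts their reduction from Label Cover, which joins clouds of vertices by random bipartite graphs. We make it deterministic for constant gaps and obtain one additional property.

Several special cases of Directed Metric Max-QAP have been studied. Maximum Directed Cut with given sizes of parts has a 2-approximation, due to Ageev, Hassin and Sviridenko [2]. Maximum asymmetric TSP with triangle inequality has a $\frac{44}{35}$-approximation, due to Kowalik and Mucha [10]. Maximum Acyclic Subgraph is the case where $d_{pq}=1$ for $p<q$ and $d_{pq}=0$ otherwise. It has a trivial 2-approximation, and any smaller constant is Unique-Games-hard [9]. None of these cases can give a lower bound above 2.

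Our algorithm compares a distance with a detour through a uniformly random point, an idea familiar from Valiant's routing scheme [14]. Random halving also appears in the rounding algorithm of [11]. Acyclic digraphs whose directed cuts contain about a quarter of the arcs were constructed by Alon et al. [3]. Lemma 3.1 combines their idea with the deletion method of Erdős [7]. Large girth was used similarly by Bollobás [6] to obtain Hasse diagrams of large chromatic number.

## 2. Algorithm for Directed Metric Max-QAP

Assume $n\ge2$, and define
$$\mathrm{out}(p)=\frac1n\sum_z d_{pz},\qquad \mathrm{in}(q)=\frac1n\sum_z d_{zq}.$$
Consider the auxiliary objective
$$\mathsf{Lin}(\pi)=\sum_{i\ne j}w_{ij}\big(\mathrm{out}(\pi(i))+\mathrm{in}(\pi(j))\big),$$
and let $\mathsf{Lin}^*$ be its maximum.

**Lemma 2.1.** *We have $\mathsf{Lin}^*\ge\mathsf{Opt}$, and a permutation attaining $\mathsf{Lin}^*$ can be found in polynomial time.*

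*Proof.* Averaging (1) over $z$ gives
$$d_{pq}\le \mathrm{out}(p)+\mathrm{in}(q). \tag{3}$$
Hence $\mathsf{Lin}(\pi)\ge Q(\pi)$ for every $\pi$. Maximizing $\mathsf{Lin}$ is a linear assignment problem, in which placing $i$ at $p$ earns $\mathrm{out}(p)\sum_jw_{ij}+\mathrm{in}(p)\sum_jw_{ji}$. □

We next define a random permutation $\sigma$ of the locations. Let $k=\lceil n/2\rceil$, and choose a uniformly random set $S$ of $k$ locations. List $S$ in increasing order and apply one of its $k$ cyclic shifts, chosen uniformly. Locations outside $S$ are fixed.

**Lemma 2.2.** *For every non-negative $D$ with zero diagonal and all $p\ne q$,*
$$\mathbb E\big[d_{\sigma(p)\sigma(q)}\big]\ge\tfrac14\big(\mathrm{out}(p)+\mathrm{in}(q)\big).$$
*This holds even if we count only outcomes in which exactly one of $p,q$ lies in $S$.*

*Proof.* Let $\mathcal E$ be the event that $p\notin S$ and $q\in S$. Given such a set $S$, we have $\sigma(p)=p$, and $\sigma(q)$ is uniform on $S$. Since $n-k\ge\frac{n-1}2$ and $k-1\ge\frac{n-2}2$,
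$$\Pr[\mathcal E,\ \sigma(q)=q]=\frac{n-k}{n(n-1)}\ge\frac1{2n},$$
and for each $z\notin\{p,q\}$,
$$\Pr[\mathcal E,\ \sigma(q)=z]=\frac{(n-k)(k-1)}{n(n-1)(n-2)}\ge\frac1{4n}.$$
As $d_{pp}=0$, the event $\mathcal E$ contributes at least $\mathrm{out}(p)/4$. In the same way, the disjoint event that $p\in S$ and $q\notin S$ contributes at least $\mathrm{in}(q)/4$. □

The algorithm finds $\pi$ attaining $\mathsf{Lin}^*$ and returns $\sigma\circ\pi$. By Lemma 2.2, its expected value is at least $\mathsf{Lin}^*/4$.

**Derandomization.** Renumber the facilities so that $\pi$ is the identity. For fixed $S$, the average value of the $k$ shifts is at least
$$\Phi(S)=\frac1k\sum_{p\notin S}\ \sum_{q,z\in S}\big(w_{pq}d_{pz}+w_{qp}d_{zp}\big).$$
Lemma 2.2 gives $\mathbb E[\Phi(S)]\ge\mathsf{Lin}^*/4$. Each term depends on the membership in $S$ of at most three locations. So we can compute the expectation of $\Phi$ after fixing the membership of any set of locations. The method of conditional expectations finds $S$ with $\Phi(S)\ge \mathsf{Lin}^*/4$, and we return its best shift. This proves the following.

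**Theorem 2.1.** *Directed Metric Max-QAP has a deterministic 4-approximation algorithm. Its solution has value at least $\mathsf{Lin}^*/4$.*

**Remarks.** The distribution of $\sigma$ does not depend on $D$. The same proof therefore applies when each ordered pair of facilities has its own distance matrix satisfying (1). It also allows a non-negative linear term $\sum_i b_{i\pi(i)}$, as in [4]: add that term to $\mathsf{Lin}$, and note that $\sigma$ fixes each location with probability at least $\frac12$.

## 3. Hardness of Approximation

Throughout, $\epsilon\le\frac1{10}$ is a positive constant with $1/\epsilon$ an integer. For a non-negative vector or matrix $X$, we write $|X|$ for the sum of its entries. A non-negative matrix is *substochastic* if all its row and column sums are at most 1. Such a matrix is a convex combination of 0-1 substochastic matrices, that is, of partial injections.

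### 3.1 A Partial Order with Small Directed Cuts

In a strict partial order $\prec$, a pair $a\prec b$ is a *covering pair* if no $c$ satisfies $a\prec c\prec b$.

**Lemma 3.1.** *There are an integer $N=N(\epsilon)$, a strict partial order $\prec$ on $[N]$ in which $a\prec b$ implies $a<b$, and a set $F$ of covering pairs, such that:*

*(i) $\sum_{(a,b)\in F}(1-y_a)y_b\le(\frac14+\epsilon)|F|$ for all $y\in[0,1]^N$.*

*(ii) $|F|\ge N/\epsilon$, and the undirected graph underlying $F$ has no 4-cycle.*

*Proof.* Put $\eta=\epsilon/4$. We first construct a weighted acyclic digraph. Take an integer $h\ge3$ with $\frac{h+8}{4(h-1)}\le\frac14+\eta$, and let $L=h^2+h-1$. On each of the $h^2$ intervals of $h$ consecutive elements of $[L]$, place an arc from every element to every larger one. Counting multiplicities, there are $h^3(h-1)/2$ arcs.

Fix $Y\subseteq[L]$. Let $e^+$ and $e^-$ count the arcs entering and leaving $Y$. Each interval contributes at most $h^2/4$ to $e^++e^-$, so $e^++e^-\le h^4/4$. An element of $\{h,\dots,h^2\}$ occurs once in each of the $h$ positions of an interval, so its in-degree equals its out-degree. There are fewer than $2h$ other elements, each of in-degree at most $h^2$. Hence $e^+-e^-\le2h^3$, and $e^+\le h^4/8+h^3$.

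Let $c_{\alpha\beta}$ be the fraction of the arcs that go from $\alpha$ to $\beta$. By the choice of $h$,
$$\sum_{\alpha<\beta}c_{\alpha\beta}(1-y_\alpha)y_\beta\le\tfrac14+\eta \tag{4}$$
for all $y\in\{0,1\}^L$. The left side is multilinear, so (4) holds on $[0,1]^L$.

We now sparsify. Let $C=3L/\eta^2$, take a large integer $t\ge C$, and split $[N]=[Lt]$ into $L$ consecutive layers of size $t$. For $a$ in layer $\alpha$ and $b$ in layer $\beta>\alpha$, include the arc $(a,b)$ independently with probability $Cc_{\alpha\beta}/t$. The expected number of arcs is $Ct$. By (4), the expected number entering any fixed subset of $[N]$ is at most $(\frac14+\eta)Ct$.

By the Chernoff bound, each of these $2^N+1$ counts differs from its mean by more than $\eta Ct$ with probability at most $2e^{-\eta^2Ct/3}=2e^{-N}$. Also, the expected number of undirected cycles of length at most $L$ is at most $L(LC)^L$, which does not depend on $t$. So for large $t$, some outcome has all counts within $\eta Ct$ of their means and has at most $\eta Ct$ such cycles.

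Delete one arc from each of these cycles, and call the remaining set $F$. Then $|F|\ge(1-2\eta)Ct\ge N/\epsilon$, and (ii) follows because $L\ge4$. Every subset of $[N]$ is entered by at most $(\frac14+2\eta)Ct\le(\frac14+4\eta)|F|$ arcs. By multilinearity, this gives (i).

Let $\prec$ be the transitive closure of $F$. A directed path has at most $L-1$ arcs. An arc of $F$ that was not a covering pair would therefore lie on an undirected cycle of length at most $L$, and there is none. □

We fix $N$, $\prec$ and $F$ from now on. They depend only on $\epsilon$.

### 3.2 The Construction

We reduce from the following embedding problem. A *pattern pair* consists of a non-negative matrix $G$ on $U\times U$ and a 0-1 matrix $H$ on $U'\times U'$, where $|U|\le|U'|$. Non-zero diagonal entries are allowed. We say that $G$ *embeds* in $H$ if some injection $\varphi:U\to U'$ has $H(\varphi(u),\varphi(v))=1$ whenever $G(u,v)>0$. The *overlap* is
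$$\mathrm{ov}(G,H)=\max_{\varphi,\psi}\sum_{u,v\in U}G(u,v)\,H(\varphi(u),\psi(v)),$$
where $\varphi,\psi:U\to U'$ range over all pairs of injections.

We call $G$ *mixed* if there is a random probability vector $\nu$ on $U$ such that
$$\big|f^TGg-\mathbb E[(\nu^Tf)(\nu^Tg)]\big|\le\epsilon\qquad\text{for all }f,g\in[0,1]^U. \tag{5}$$
Taking $f=g=\mathbf 1$ shows that a mixed matrix has $1-\epsilon\le|G|\le1+\epsilon$.

Given a pattern pair with $G$ mixed, we define an instance $I(G,H)$. Put $M=1+4|U'|/\epsilon$.

**Facilities and locations.** For each *level* $a\in[N]$, there are facilities $(a,u,t)$ and locations $(a,u',t)$, where $u\in U$, $u'\in U'$ and $t\in[M^{2a}]$. We add dummy facilities with no flow to make the two totals equal.

**Flows.** For $i=(a,u,t)$ and $j=(b,v,t')$ with $(a,b)\in F$, let
$$w_{ij}=\frac{G(u,v)}{|F|\,M^{2a+b}}.$$
All other flows are zero.

**Distances.** Let $p=(a,u',t)$ and $q=(b,v',t')$ be distinct locations. Call $(p,q)$ *special* if $(a,b)\in F$ and $H(u',v')=1$. Set
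$$d_{pq}=\begin{cases}0&\text{if $a\prec b$ and $(p,q)$ is not special,}\\ M^{-b}&\text{otherwise.}\end{cases}$$

Since $N$ is a constant, $I(G,H)$ has polynomial size.

**Proposition 3.1.** *The matrix $D$ satisfies (2), and hence (1).*

*Proof.* We may assume that $p,z,q$ are distinct and that $d_{pq}>0$. Let their levels be $a,c,b$ respectively, so that $d_{pq}=M^{-b}$. If $d_{zq}>0$, then $d_{zq}=M^{-b}$ and we are done. Otherwise $c\prec b$.

Suppose that also $d_{pz}=0$. Then $a\prec c\prec b$, so $a\prec b$ and $(a,b)\notin F$. This gives $d_{pq}=0$, a contradiction. Thus $d_{pz}=M^{-c}>M^{-b}$. □

**Proposition 3.2.** *If $G$ embeds in $H$, then $I(G,H)$ has $\mathsf{Opt}\ge1-\epsilon$.*

*Proof.* Given an embedding $\varphi$, place $(a,u,t)$ at $(a,\varphi(u),t)$. Every pair with positive flow goes to a special pair. For $(a,b)\in F$, the total flow from level $a$ to level $b$ is $M^b|G|/|F|$, and it travels distance $M^{-b}$. So the assignment has value $|G|\ge1-\epsilon$. □

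We prove the converse bound for fractional assignments, as this will let us remove the weights later. For a doubly stochastic matrix $x$, put
$$Q(x)=\sum_{i,j,p,q}w_{ij}d_{pq}x_{ip}x_{jq}.$$
On permutation matrices this is the original objective.

**Lemma 3.2.** *In $I(G,H)$, every doubly stochastic $x$ satisfies*
$$Q(x)\le\tfrac14+3\epsilon+\mathrm{ov}(G,H).$$

*Proof.* For each $(a,u)$, define a random location $\xi_{a,u}$ by choosing $t\in[M^{2a}]$ uniformly and then sampling from row $(a,u,t)$ of $x$. Take these locations to be independent. Then
$$Q(x)=\frac1{|F|}\sum_{(a,b)\in F}\ \sum_{u,v}G(u,v)\;\mathbb E\big[M^b\,d(\xi_{a,u},\xi_{b,v})\big]. \tag{6}$$
Since the columns of $x$ sum to 1, every set $Z$ of locations satisfies
$$\sum_u\Pr[\xi_{a,u}\in Z]\le|Z|\,M^{-2a}. \tag{7}$$
Say that $\xi_{a,u}$ is *home* if it lies in level $a$. We split each expectation in (6) into three cases.

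*Case 1: $\xi_{b,v}$ is not home.* If it lies in level $c$, the quantity in brackets is at most $M^{b-c}$. The levels $c>b$ together contribute at most $1/M$ to the expectation. By (7), a level $c<b$ has probability at most $|U'|M^{2c-2b}$. So this case contributes at most
$$\frac1M+\sum_{c<b}|U'|M^{c-b}\le\frac{2|U'|}{M-1}=\frac\epsilon2$$
to each expectation. Since $|G|\le2$, it contributes at most $\epsilon$ to (6).

*Case 2: both locations are home.* Let $Z_a(u,u')$ be the probability that $\xi_{a,u}$ has the form $(a,u',t)$ for some $t$. By (7), $Z_a$ is substochastic. For a fixed $(a,b)\in F$, this case contributes
$$\sum_{u,v}G(u,v)\sum_{u',v'}Z_a(u,u')Z_b(v,v')H(u',v')$$
to the inner sum of (6). Write $Z_a$ and $Z_b$ as convex combinations of partial injections. Each partial injection extends to an injection, so this expression is at most $\mathrm{ov}(G,H)$. The same bound holds for its average over $F$.

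*Case 3: $\xi_{b,v}$ is home and $\xi_{a,u}$ is not.* The quantity in brackets is at most 1. Let $y_a(u)$ be the probability that $\xi_{a,u}$ is home. By (5) and Lemma 3.1(i), the contribution to (6) is at most
$$\frac1{|F|}\sum_{(a,b)\in F}(\mathbf 1-y_a)^TG\,y_b\le\epsilon+\mathbb E\bigg[\frac1{|F|}\sum_{(a,b)\in F}(1-\nu^Ty_a)(\nu^Ty_b)\bigg]\le\frac14+2\epsilon.$$

Adding the three cases proves the lemma. □

### 3.3 Hard Pattern Pairs

We need many bipartite graphs that are pairwise dissimilar under every relabeling. They can be taken small enough to find by exhaustive search. Below, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $J$ is the all-ones matrix.

**Lemma 3.3.** *Fix a rational $\gamma\in(0,1)$. Given $m$, we can find deterministically, in time polynomial in $m$, an integer $s$ and $s\times s$ 0-1 matrices $B_1,\dots,B_m$ such that:*

*(i) $f^TB_eg$ differs from $\epsilon|f||g|$ by at most $\gamma s^2$, for all $e$ and all $f,g\in[0,1]^s$.*

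*(ii) $\langle B_e,XB_{e'}Y^T\rangle\le\epsilon^2|X||Y|+3\gamma s^2$, for all $e\ne e'$ and all substochastic $X,Y$.*

*Proof.* Let $s$ be the least positive integer with $(m+2)(s+1)^{2s}<2^{\gamma^2s^2}$. Then $s^2=O(\log(m+2))$. Writing $A_e=B_e-\epsilon J$, we will ensure
$$-\gamma s^2\le f^TA_eg\le\gamma s^2,\qquad \langle A_e,XA_{e'}Y^T\rangle\le\gamma s^2\quad(e\ne e'). \tag{8}$$
By bilinearity, it suffices to check 0-1 vectors $f,g$ and 0-1 substochastic matrices $X,Y$. Also $\langle A_e,XA_{e'}Y^T\rangle=\langle A_{e'},X^TA_eY\rangle$, so it suffices to check $e'<e$.

Suppose that $B_1,\dots,B_{e-1}$ have been chosen. Then $B_e$ must satisfy at most
$$2\cdot4^s+m(s+1)^{2s}\le(m+2)(s+1)^{2s}$$
inequalities. Each has the form $\langle A_e,T\rangle\le\gamma s^2$, for a fixed matrix $T$ with entries in $[-1,1]$. Let the entries of $B_e$ be independently 1 with probability $\epsilon$. By Hoeffding's inequality, each condition fails with probability at most $\exp(-2\gamma^2s^2)$. So a suitable $B_e$ exists. We find it by testing all $2^{s^2}$ candidates, and the numbers of candidates and tests are both polynomial in $m$.

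Part (i) is the first condition in (8). For (ii), expand
$$\begin{aligned}\langle B_e,XB_{e'}Y^T\rangle={}&\epsilon^2|X||Y|+\epsilon(X\mathbf 1)^TA_e(Y\mathbf 1)\\&+\epsilon(X^T\mathbf 1)^TA_{e'}(Y^T\mathbf 1)+\langle A_e,XA_{e'}Y^T\rangle,\end{aligned}$$
and apply (8) to the last three terms. □

A *Label Cover* instance is a simple bipartite graph $(V,V',E)$ without isolated vertices, together with a map $\tau_{\alpha r}:[R]\to[R]$ for each edge $(\alpha,r)\in V\times V'$ of $E$. A labeling $\Lambda:V\cup V'\to[R]$ satisfies this edge if $\tau_{\alpha r}(\Lambda(\alpha))=\Lambda(r)$. We use the following standard consequence of the PCP theorem [5] and parallel repetition [13], applied to bounded-occurrence 3SAT as in [8].

> For every $\epsilon>0$ there are constants $R,\Delta$ such that, on Label Cover instances with $R$ labels and maximum degree at most $\Delta$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\epsilon$ fraction of them.

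**Lemma 3.4.** *Given a pattern pair with $G$ mixed, it is NP-hard to distinguish whether $G$ embeds in $H$ or $\mathrm{ov}(G,H)\le4\epsilon$. This holds even when the entries of $G$ are rationals with a polynomially bounded common denominator.*

*Proof.* Start with a Label Cover instance as above. Choose a uniform edge $(\alpha,r)$, and then a uniform neighbor $\beta$ of $r$. Given $r$, the vertices $\alpha$ and $\beta$ are independent uniform neighbors of $r$. Let $\mu$ be the distribution of $(\alpha,\beta)$, and let $\Gamma\subseteq V\times V$ be its support. Each vertex occurs at most $\Delta^2$ times in each coordinate of $\Gamma$.

Call labels $(\ell,\ell')$ *compatible* on $(\alpha,\beta)\in\Gamma$ if $\tau_{\alpha r}(\ell)=\tau_{\beta r}(\ell')$ for every common neighbor $r$.

Apply Lemma 3.3 with $\gamma=\epsilon^4/(3R^2\Delta^4)$ to obtain a matrix $B_e$ for each $e\in\Gamma$. Put $U=V\times[s]$ and $U'=V\times[s]\times[R]$. For $e=(\alpha,\beta)\in\Gamma$, define
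$$G\big((\alpha,i),(\beta,j)\big)=\frac{\mu(e)B_e(i,j)}{\epsilon s^2}.$$
Let $H\big((\alpha,i,\ell),(\beta,j,\ell')\big)=1$ if $B_e(i,j)=1$ and $(\ell,\ell')$ is compatible on $e$. All other entries of $G$ and $H$ are zero. The entries of $G$ have common denominator $|E|\,\Delta!\,s^2$.

*The matrix $G$ is mixed.* Choose $r$ as above, and let $\nu$ be uniform on the pairs $(\alpha,i)$ with $\alpha$ adjacent to $r$. For $f\in[0,1]^U$, write $\bar f(\alpha)=\frac1s\sum_if(\alpha,i)$. By Lemma 3.3(i), $f^TGg$ is within $\gamma/\epsilon\le\epsilon$ of
$$\sum_{\alpha,\beta}\mu(\alpha,\beta)\bar f(\alpha)\bar g(\beta)=\mathbb E[(\nu^Tf)(\nu^Tg)].$$

*Completeness.* If $\Lambda$ satisfies all edges, then $(\alpha,i)\mapsto(\alpha,i,\Lambda(\alpha))$ is an embedding.

*Soundness.* Suppose that no labeling satisfies more than an $\epsilon$ fraction of the edges. Then for all $\Lambda,\Lambda':V\to[R]$,
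$$\Pr_{(\alpha,\beta)\sim\mu}\big[(\Lambda(\alpha),\Lambda'(\beta))\text{ is compatible on }(\alpha,\beta)\big]\le\epsilon. \tag{9}$$
Indeed, extend $\Lambda$ by giving each $r\in V'$ the label $\tau_{\beta r}(\Lambda'(\beta))$ for a uniform neighbor $\beta$. The expected fraction of satisfied edges is at least the left side of (9).

Fix injections $\varphi,\psi:U\to U'$, and fix $e=(\alpha,\beta)\in\Gamma$. For $e'=(\alpha',\beta')\in\Gamma$, let $n_{ee'}$ count the pairs $(i,j)$ such that

- $B_e(i,j)=1$ and $H(\varphi(\alpha,i),\psi(\beta,j))=1$, and
- the first coordinates of $\varphi(\alpha,i)$ and $\psi(\beta,j)$ are $\alpha'$ and $\beta'$.

Let $k_{\alpha'}$ be the number of $i$ for which $\varphi(\alpha,i)$ has first coordinate $\alpha'$. Define $k'_{\beta'}$ likewise from $\psi(\beta,\cdot)$. Each of these two families of numbers sums to $s$.

First suppose that $e'\ne e$. Let $X(i,i')=1$ if $\varphi(\alpha,i)\in\{(\alpha',i')\}\times[R]$, and $X(i,i')=0$ otherwise. Define $Y$ likewise from $\psi$, $\beta$ and $\beta'$. Then $|X|=k_{\alpha'}$ and $|Y|=k'_{\beta'}$. By injectivity, $X/R$ and $Y/R$ are substochastic. Lemma 3.3(ii) gives
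$$n_{ee'}\le\langle B_e,XB_{e'}Y^T\rangle\le\epsilon^2k_{\alpha'}k'_{\beta'}+3R^2\gamma s^2.$$
We also have $n_{ee'}\le k_{\alpha'}k'_{\beta'}$. The minimum of two non-negative numbers is at most their geometric mean, so
$$n_{ee'}\le\epsilon^2k_{\alpha'}k'_{\beta'}+\min\{k_{\alpha'}k'_{\beta'},\,3R^2\gamma s^2\}\le\epsilon^2k_{\alpha'}k'_{\beta'}+\frac{\epsilon^2s}{\Delta^2}\cdot\frac{k_{\alpha'}+k'_{\beta'}}2.$$
Summing, and using the degree bound on $\Gamma$, we get
$$\sum_{e'\ne e}n_{ee'}\le2\epsilon^2s^2. \tag{10}$$

To bound $n_{ee}$, define random labelings $\Lambda,\Lambda'$ of $V$. For each vertex $\omega\in V$, let $\Lambda(\omega)$ and $\Lambda'(\omega)$ be the last coordinates of $\varphi(\omega,i)$ and $\psi(\omega,j)$, where all indices are chosen independently and uniformly. Let $\theta_e$ be the probability that $(\Lambda(\alpha),\Lambda'(\beta))$ is compatible on $e$. Group the indices $i$ by the label in $\varphi(\alpha,i)$, and the indices $j$ by the label in $\psi(\beta,j)$. Applying Lemma 3.3(i) to each of the at most $R^2$ compatible pairs of groups gives
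$$n_{ee}\le\epsilon s^2\theta_e+R^2\gamma s^2\le\epsilon s^2(\theta_e+\epsilon). \tag{11}$$

By (9), (10) and (11), the value of $(\varphi,\psi)$ is
$$\sum_{e}\frac{\mu(e)}{\epsilon s^2}\sum_{e'}n_{ee'}\le\sum_e\mu(e)(\theta_e+3\epsilon)\le4\epsilon.\qquad\square$$

Combining Proposition 3.2 with Lemmas 3.2 and 3.4, it is NP-hard to distinguish the following cases for $I(G,H)$:
$$\mathsf{Opt}\ge1-\epsilon,\qquad\text{or}\qquad Q(x)\le\tfrac14+7\epsilon\ \text{ for all doubly stochastic }x. \tag{12}$$

### 3.4 Reduction to 0-1 Flows

We use the classical spectral bound for point-line incidences. For a prime $k$ and $c\in\mathbb F_k$, let $L_c$ be the 0-1 matrix indexed by $\mathbb F_k^2$ in which $L_c(g,g')=1$ if and only if $g_2+g_2'-g_1g_1'=c$. Every row and column has $k$ ones. The matrices for different $c$ have disjoint supports.

**Proposition 3.3.** *For all $S,T\subseteq\mathbb F_k^2$,*
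$$\mathbf 1_S^TL_c\mathbf 1_T\le\frac{|S||T|}k+\sqrt{k|S||T|}.$$

*Proof.* Two distinct rows of $L_c$ have exactly one common 1 if their indices differ in the first coordinate, and none otherwise. Hence $L_cL_c^T=kI+J-P$, where $P$ is block diagonal with all-ones blocks. Therefore
$$(L_c-J/k)(L_c-J/k)^T=L_cL_c^T-J=kI-P\preceq kI.$$
So $L_c-J/k$ has operator norm at most $\sqrt k$, which gives the claim. □

Take an instance from (12), with $n$ facilities. Its flows and distances are at most 1, and $KW$ is integral for some polynomially bounded integer $K$. Choose a prime $k>\max\{K,n^8/\epsilon^2\}$ of polynomial size.

Replace each facility and each location by $k^2$ copies, indexed by $\mathbb F_k^2$. The distance from a copy of $p$ to a copy of $q$ is $d_{pq}$, so (2) is preserved. The flow matrix from the copies of $i$ to the copies of $j$ is $\sum_{c=1}^{Kw_{ij}}L_c$. The new flows are 0 or 1. They form an acyclic digraph, since every arc increases the level.

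A permutation of value $Q(\pi)$ lifts to one of value $Kk^3Q(\pi)$. Conversely, take any assignment of the copies. Let $S_{ip}$ be the set of copies of $i$ placed at copies of $p$. Then $x_{ip}=|S_{ip}|/k^2$ is doubly stochastic. By Proposition 3.3, the assignment has value at most
$$\sum_{i,j,p,q}Kw_{ij}d_{pq}\big(k^3x_{ip}x_{jq}+k^{5/2}\big)\le Kk^3\Big(Q(x)+\frac{n^4}{\sqrt k}\Big)\le Kk^3\big(Q(x)+\epsilon\big).$$
The optima in the two cases of (12) thus differ by a factor of at least $(1-\epsilon)/(\frac14+8\epsilon)$. Taking $\epsilon$ small, we obtain our main result.

**Theorem 3.1.** *For every fixed $\delta>0$, it is NP-hard to approximate Directed Metric Max-QAP within $4-\delta$. This holds even when $W$ is the adjacency matrix of an acyclic digraph, $D$ satisfies (2), and the number of distinct entries of $D$ is bounded by a function of $\delta$.*

**Remark.** The zero distances between distinct locations are not essential. Adding a small enough positive number to every off-diagonal entry preserves (2) and changes the gap by an arbitrarily small amount.

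### 3.5 Relaxed Triangle Inequality

**Corollary 3.1.** *Fix a rational $\rho\ge1$. Asymmetric Max-QAP with $d_{pq}\le\rho(d_{pz}+d_{zq})$ for all $p,q,z$ has a deterministic $4\rho$-approximation algorithm. For every fixed $\delta>0$, it is NP-hard to approximate within $4\rho-\delta$.*

*Proof.* Averaging over $z$ now gives $\mathsf{Opt}\le\rho\,\mathsf{Lin}^*$. Lemma 2.2 does not use the triangle inequality, so the algorithm still earns at least $\mathsf{Lin}^*/4$.

For hardness, take the instances in (12) and multiply the distance of every special pair by $\rho$. The new matrix lies entrywise between $D$ and $\rho D$, so it satisfies the relaxed inequality. An embedding now gives value at least $\rho(1-\epsilon)$.

Suppose instead that $\mathrm{ov}(G,H)\le4\epsilon$. We bound the part of (6) that comes from special pairs, before the multiplication. Cases 1 and 2 of Lemma 3.2 give at most $5\epsilon$ in total. A special pair in Case 3 requires $\xi_{a,u}$ to lie in a level $c\ne a$ with $(c,b)\in F$. Since $F$ has no 4-cycle, for given $a\ne c$ at most one $b$ has both $(a,b)\in F$ and $(c,b)\in F$. So these pairs give at most $N|G|/|F|\le2\epsilon$, by Lemma 3.1(ii).

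After the multiplication, every assignment therefore has value at most $\frac14+7\epsilon+7(\rho-1)\epsilon=\frac14+7\rho\epsilon$. The gap tends to $4\rho$ as $\epsilon\to0$. □

## 4. The LP Relaxation for Directed Metric Max-QAP

The Adams–Johnson relaxation has a doubly stochastic matrix of variables $x_{ip}$, and variables $y_{ipjq}\ge0$ for $i\ne j$ and $p\ne q$:
$$\begin{aligned}
\max\quad&\sum_{i\ne j}\sum_{p\ne q}w_{ij}d_{pq}\,y_{ipjq}\\
\text{s.t.}\quad&\sum_{q\ne p}y_{ipjq}=x_{ip}&&\text{for all }p\text{ and }i\ne j,\\
&\sum_{j\ne i}y_{ipjq}=x_{ip}&&\text{for all }i\text{ and }p\ne q,\\
&y_{ipjq}=y_{jqip}&&\text{for all }i\ne j\text{ and }p\ne q.
\end{aligned}$$
Let $\mathsf{LP}$ denote its optimum.

**Upper bound.** By (3) and the constraints, a feasible solution has value at most
$$\sum_{i\ne j}w_{ij}\Big(\sum_px_{ip}\,\mathrm{out}(p)+\sum_qx_{jq}\,\mathrm{in}(q)\Big).$$
This is at most $\mathsf{Lin}^*$, since $x$ is a convex combination of permutation matrices. So the algorithm of Theorem 2.1 earns at least $\mathsf{LP}/4$.

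**Lower bound.** Take a prime $k$, let $U=U'=\mathbb F_k^2$, and let $H=L_0$. Set $G(u,v)=k^{-3}$ if $u$ and $v$ have the same first coordinate, and $G(u,v)=0$ otherwise. Thus $G$ consists of $k$ diagonal blocks of size $k$, and $|G|=1$. It is mixed, since taking $\nu$ uniform on a uniformly random block makes the error in (5) zero.

An injection sends each block to a set of size $k$. Proposition 3.3 therefore gives
$$\mathrm{ov}(G,H)\le k\cdot k^{-3}\big(k+k^{3/2}\big)\le\frac2{\sqrt k}.$$
By Lemma 3.2, the instance $I(G,H)$ has $\mathsf{Opt}\le\frac14+3\epsilon+2/\sqrt k$. We now give an LP solution of value 1.

Level $a$ has $n_a=k^2M^{2a}$ facilities and equally many locations, and there are no dummies. The *type* of an ordered pair $(i,j)$ of distinct facilities records its two levels, in order, and whether $w_{ij}+w_{ji}>0$. The type of an ordered pair $(p,q)$ of distinct locations records its two levels, in order, and whether one of $(p,q)$ and $(q,p)$ is special.

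Both $G$ and $H$ have exactly $k$ non-zero entries in every row and column. So for each type $\tau$ with first level $a$, every facility and every location in level $a$ is the first member of the same number $r_\tau$ of pairs of type $\tau$. Set $x_{ip}=1/n_a$ if $i$ and $p$ both lie in level $a$. Set
$$y_{ipjq}=\frac1{n_ar_\tau}$$
if $(i,j)$ and $(p,q)$ have the same type $\tau$, with first level $a$. All other variables are zero.

If $i$ and $p$ lie in different levels, both sum constraints read $0=0$. Otherwise, each sum has exactly $r_\tau$ non-zero terms for the relevant type $\tau$, and equals $1/n_a$. The number $n_ar_\tau$ counts the pairs of type $\tau$, and reversing the pairs does not change it. Hence $y_{ipjq}=y_{jqip}$, and the solution is feasible.

Every pair of facilities with positive flow is spread only over special pairs of locations in the same two levels. As in Proposition 3.2, the objective value is $|G|=1$. Letting $\epsilon\to0$ and $k\to\infty$ gives the following.

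**Theorem 4.1.** *The supremum of $\mathsf{LP}/\mathsf{Opt}$ over instances of Directed Metric Max-QAP with $\mathsf{Opt}>0$ is exactly 4.*
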